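\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ea}{\overline{\mathbb{E}}}
\newcommand{\Pa}{\overline{\mathbb{P}}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\rgt}{\mathit{rgt}}
\newcommand{\dft}{\mathit{def}}
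\newcommand{\lev}{\operatorname{lev}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Scaling Limit for Low-Regret Contextual Auctions\\ and Truthful Procurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural auctions are often trained at one market size and used at another. We ask when the optimal auction at one size determines the optimum at other sizes. We study $n$ additive bidders and $m\approx\lambda n$ items, with finitely many public contexts and conditionally independent values whose densities on $[0,1]$ are continuous and positive. Optimal revenue is then $m-O(1)$, and the whole advantage over item-wise Myerson auctions lies in the $O(1)$ term. We prove that this term converges in two problems. The first is revenue maximization under any fixed positive budget on total expected ex-post regret. The second requires exact dominant-strategy truthfulness but lets the seller buy extra copies at price $1$; it is equivalent to truthful procurement. Apart from the budget, the limits depend only on $\lambda$, the context frequencies and the densities at $1$. Both results follow from a transfer theorem: an auction with revenue $m-O(1)$ in one sufficiently large market can be distilled into a local rule that matches it, up to an additive $\epsilon$ in total, in all large markets with the same ratio. The case of zero regret together with a hard supply constraint remains open.
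\end{abstract}

\section{Introduction}
Revenue-optimal auctions for several bidders and several items are known only in special cases. Following \citet{dutting}, one can search for them numerically, by maximizing revenue while keeping ex-post regret small. \citet{duan} gave bidders and items public contexts and proposed $\mathtt{CITransNet}$, which passes information along the rows and columns of the bid matrix. Its parameters are not tied to a market size, so it can be trained at one size and evaluated at another. They call this \emph{out-of-setting generalization}. In their experiments the network stays ahead of item-wise Myerson auctions when items are added, but falls behind when enough bidders are added.

Behind these experiments is a question about the design problem itself. Does a good auction for one market contain what is needed to run a good auction in a much larger one? The question has to be asked at the right precision. With $n$ bidders, $m\approx\lambda n$ items and positive densities on $[0,1]$, separate second-price auctions already earn a $1-O(1/n)$ fraction of welfare. A $(1-\epsilon)$-approximation therefore cannot distinguish a trained network from the baseline. An informative guarantee needs additive error $o(1)$ on a revenue of order $n$.

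\paragraph{Main Contributions}
We obtain this precision for finitely many contexts and conditionally independent values with continuous, positive densities.

First, we prove a \emph{transfer theorem} (Theorem~\ref{thm:transfer}). Take any individually rational auction with revenue $m-O(1)$ in a sufficiently large training market. We extract from it a finite table, indexed by small neighborhoods in the graph of high bids. The table yields an auction for every large market with nearly the same ratio $m/n$, in which $m$ minus revenue and total regret each grow by at most $\epsilon$. The training size does not depend on the target size. The two markets may even have different value densities, provided that these agree at the point $1$.

Second, we deduce a \emph{scaling limit} (Theorem~\ref{thm:limit}). As $m/n\to\lambda$, the difference between $m$ and the optimal revenue converges under every positive regret budget. It also converges under exact dominant-strategy truthfulness if the seller may restock at price $1$. Equivalently, the least expected cost of truthfully procuring $\lambda n$ tasks from $n$ suppliers has a limit (Corollary~\ref{cor:proc}).

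Third, these limits strictly improve on item-wise Myerson auctions for every $\lambda>0$ (Proposition~\ref{prop:base}). Thus the transfer preserves a real gain from selling jointly.

We do not prove convergence when zero regret and a hard supply constraint are imposed together. The sizes that our proof requires are also far beyond those of current experiments.

\paragraph{Further Related Work}
Size generalization was also studied empirically by \citet{rahme} and by \citet{ivanov}, who train under a regret budget. The generalization bounds of \citet{dutting} and \citet{duan} compare samples with their distribution at one size. For large markets, \citet{armstrong}, \citet{caihuang} and \citet{ffr} give conditions under which simple mechanisms are nearly optimal in ratio.

The closest work is that of \citet{yin}, on i.i.d.\ uniform values. It shows that the gap between optimal Bayesian and dominant-strategy revenue has order $\lambda^2$ for $\lambda\le1$ and $\sqrt{\lambda\log(1+\lambda)}$ for $\lambda>1$. It also computes leading terms when $m$ is fixed and when $m/n\to\infty$. To our knowledge, neither a limit at finite positive $\lambda$ nor a transfer between sizes at this precision was known under ex-post incentive constraints. The locality studied by \citet{wz} concerns access to the prior and differs from ours.

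Our approach follows the objective method, which \citet{aldous} used to show that the cost of a random assignment converges. The new difficulty is that the graph is private information, so a bidder can invent or hide her edges. We also borrow symmetrization \citep{dw,rahme}, prior-preserving resampling of bids \citep{hl}, the energy increment of regularity lemmas, and the price perturbation attributed to Nisan \citep{chk}.

\paragraph{Organization}
Section~\ref{sec:setting} gives the model and the theorems. Section~\ref{sec:arch} constructs the transferred mechanism. Section~\ref{sec:base} compares the limits with baselines, and Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\section{Contextual Auction Design}\label{sec:setting}

\subsection{Contextual Auction}
There are $n$ additive bidders and $m$ items. Bidder $i$ has a public context $x_i$, and item $j$ has a public context $y_j$.

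\begin{definition}[Contextual prior]
A prior $\Dd=(\mu_X,\mu_Y,f)$ draws all contexts independently, from distributions $\mu_X$ and $\mu_Y$ with finite supports. Given the contexts, the values $v_{ij}$ are independent with densities $f(\cdot\mid x_i,y_j)$, each continuous and positive on $[0,1]$. Put $\kappa(x,y)=f(1\mid x,y)$. Two priors \emph{agree at the top} if they have the same $\mu_X$, $\mu_Y$ and $\kappa$.
\end{definition}

This covers i.i.d.\ uniform values and the truncated normal priors in Settings A and D--F of \citet{duan}. It does not cover their continuous contexts.

\begin{definition}[Mechanism]
A mechanism is a Borel map from bids $b\in[0,1]^{n\times m}$ and contexts to allocation probabilities $g_{ij}\in[0,1]$ and payments $p_i$ with $0\le p_i\le\sum_jg_{ij}b_{ij}$. In particular, all our mechanisms are individually rational (IR). A mechanism is \emph{feasible} if $\sum_ig_{ij}\le1$ always holds. Otherwise it uses \emph{restocking}: the seller pays $1$ for each extra copy.
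\end{definition}

We suppress the contexts in the notation. Net revenue and the \emph{deficit} are
\[
\rev=\EE\Big[\sum_ip_i(v)-\sum_j\Big(\sum_ig_{ij}(v)-1\Big)^+\Big],\qquad \dft=m-\rev .
\]
For a feasible mechanism, $\rev$ is the usual revenue.

\begin{definition}[Regret and DSIC]
The ex-post regret of bidder $i$ is
\[
\rgt_i(v)=\sup_{b_i\in[0,1]^m}\big[g_i(b_i,v_{-i})\cdot v_i-p_i(b_i,v_{-i})\big]-\big[g_i(v)\cdot v_i-p_i(v)\big].
\]
Total regret is $\rgt=\sum_i\EE\,\rgt_i(v)$.\footnote{Such suprema are universally measurable, so the expectations are defined.} A mechanism is dominant-strategy incentive compatible (DSIC) if every $\rgt_i$ vanishes at every profile.
\end{definition}

\subsection{Two Design Problems and Their Limits}
Let $\OPT_\rho(n,m)$ be the supremum of $\rev$ over feasible mechanisms with $\rgt\le\rho$. The budget $\rho$ is shared by all bidders, so the average regret is at most $\rho/n$. Let $\OPT^+(n,m)$ be the supremum of $\rev$ over DSIC mechanisms with restocking allowed.

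\begin{theorem}[Scaling limit]\label{thm:limit}
Fix a contextual prior and $\lambda,\rho>0$. There are finite numbers $\Phi(\lambda,\rho)$ and $\Psi(\lambda)$ such that, as $n\to\infty$ and $m/n\to\lambda$,
\[
\OPT_\rho(n,m)=m-\Phi(\lambda,\rho)+o(1),\qquad \OPT^+(n,m)=m-\Psi(\lambda)+o(1).
\]
Priors that agree at the top have the same $\Phi$ and $\Psi$.
\end{theorem}

\begin{corollary}[Procurement]\label{cor:proc}
Let supplier $i$ have additive costs $1-v_{ij}$ for $m$ tasks, where $v$ follows a contextual prior. Among DSIC and IR procurement mechanisms that assign every task to at least one supplier, the infimum of the expected total payment tends to $\Psi(\lambda)$ as $n\to\infty$ and $m/n\to\lambda$.
\end{corollary}

\subsection{Out-of-Setting Generalization}
Both limits come from the next theorem. The local rule and its two deployments are defined in Section~\ref{sec:arch}.

\begin{theorem}[Transfer]\label{thm:transfer}
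Let contextual priors $\Dd,\Dd'$ agree at the top, and let $\lambda,C,\epsilon>0$. There is $n_0$ with the following property. Call $(n,m)$ \emph{admissible} if $n\ge n_0$ and $|m/n-\lambda|\le1/n_0$. Let $\Mm$ be a mechanism of admissible size with $\dft(\Mm)\le C$ under $\Dd$. Then $\Mm$ determines one local rule, of radius and table size at most $n_0$, such that at every admissible size, under $\Dd'$:
\begin{enumerate}[label=(\alph*)]
\item If $\Mm$ is feasible, the direct deployment $\Mm'$ is feasible, and
\[\dft(\Mm')\le\dft(\Mm)+\epsilon,\qquad \rgt(\Mm')\le\rgt(\Mm)+\epsilon.\]
\item If $\Mm$ is DSIC, the menu deployment $\Mm'$ is DSIC with restocking, and $\dft(\Mm')\le\dft(\Mm)+\epsilon$. If $\Mm$ is also feasible, then $\Mm'$ buys at most $\epsilon n$ extra copies in expectation.
\end{enumerate}
Both deployments are permutation-equivariant and leave no item unsold.
\end{theorem}

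Appendix~\ref{app:main} proves these three statements.

\section{Mechanism Architecture}\label{sec:arch}

\subsection{Overview}
Winning bids typically lie within $O(1/n)$ of $1$. In a market with $n$ bidders, define \emph{costs} and \emph{rebates} by
\[
t_{ij}=n(1-v_{ij})\in[0,n],\qquad \pi_i=n\Big(\sum_jg_{ij}-p_i\Big).
\]
Bidder $i$'s utility, multiplied by $n$, is $\pi_i-g_i\cdot t_i$. Let $F_{ij}$ be the distribution function of $t_{ij}$ given the contexts. Choose $K\ge1$ so that all value densities of $\Dd$ and $\Dd'$ lie in $[1/K,K]$.

A \emph{scheme} maps reported costs and contexts to $z_{ij}\in[0,1]$ and $\pi_i\ge z_i\cdot t_i$. It represents a mechanism, with $g=z$, exactly when $\pi_i\le n\sum_jz_{ij}$. To \emph{cancel} a bidder is to give her the null outcome $(z_i,\pi_i)=(0,0)$. We write $\Ea$ and $\Pa$ for expectation and probability, averaged over bidders.

The construction has a small accuracy parameter $\gamma$. Put
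\[
B=e^{C/\gamma},\qquad k=\lceil2K^2B/\gamma\rceil .
\]
After these we choose a large integer $A_0$, a small $\beta>0$, a large integer $D$, and finally $n_0$. None of these choices depends on $\Mm$.

We begin in the training market. Average $\Mm$ over all relabelings of bidders and items. Then choose $b\in[1,B]$ with $b\,\Pa(\pi_i>b)\le\gamma$, and cancel every bidder whose rebate exceeds $b$. Call the resulting scheme $(z,\pi)$. Three layers turn it into a local rule.

\subsection{Input Layer}
We want to ignore large costs. With a sharp cutoff, a bidder just beyond it might gain substantially by claiming to be inside it. We therefore fade bids out over $k$ widely separated scales. Set
\[
A_{\ell+1}=A_\ell^3,\quad \lev(s)=\min\{\ell\ge0:s\le A_\ell\},\quad S(s)=\Big(1-\frac{\lev(s)}k\Big)^+,\quad A=A_{k-1}.
\]
Thus $S(s)>0$ exactly when $s\le A$. A pair with $t_{ij}\le A$ is an \emph{edge}.

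For each pair, independently draw $\xi_{ij}$ uniformly from $[0,1]$ and a dummy cost $\omega_{ij}$ from the law proportional to $(1-S)\,dF_{ij}$. The pair is \emph{kept} if $\xi_{ij}<S(t_{ij})$. Put $\tilde t_{ij}=t_{ij}$ for kept pairs and $\tilde t_{ij}=\omega_{ij}$ for the others. Define
\[
\hat z_{ij}(t)=\EE_{\xi,\omega}\big[z_{ij}(\tilde t)\one\{ij\text{ kept}\}\big],\qquad
\hat\pi_i(t)=\EE_{\xi,\omega}\Big[\pi_i(\tilde t)-\sum_{j:\ ij\text{ not kept}}z_{ij}(\tilde t)\,\omega_{ij}\Big].
\]

\subsection{Interaction Layer}
Let $h=A^{-2}$. Label each edge by the cell among $[0,h],(h,2h],\dots$ that contains its cost. The label determines the level. Let $G$ be the resulting bipartite graph, with contexts on its vertices.

The radius-$r$ \emph{ball} of a vertex $o$ consists of the vertices and edges on paths of length at most $r$ from $o$, with their names, contexts and labels. Let $\Ff_r(o)$ be the $\sigma$-field that it generates. For a radius $r$ chosen in Lemma~\ref{lem:supply}, define
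\[
\bar z_{ij}=\EE[\hat z_{ij}\mid\Ff_r(i)],\qquad \bar\pi_i=\EE[\hat\pi_i\mid\Ff_r(i)].
\]
Every labeled graph has positive probability once $n>A$, so these are defined at all reports. By equivariance they depend only on the isomorphism type of the rooted ball and the position of $j$ in it. Their values on trees with at most $D$ vertices form the \emph{table}.

\subsection{Output Layer}
We discourage invented edges by adding a small \emph{test allocation} to every claimed edge. Put $w(s)=(B+1)/A_{\lev(s)+1}$ for $s\le A$, and $w(s)=0$ otherwise. Offer bidder $i$
\[
z^{\rm loc}_{ij}=\frac{\bar z_{ij}+w(t_{ij})}{1+\gamma},\qquad \pi^{\rm loc}_i=\frac{\bar\pi_i+\gamma}{1+\gamma}.
\]
Then cancel her in each of the following cases:
\begin{enumerate}[label=(C\arabic*)]
\item She has no edge, or her radius-$r$ ball is not a tree with at most $D$ vertices.
\item $X_i:=\sum_{j:\,t_{ij}\le A}\big(h+w(t_{ij})A_{\lev(t_{ij})}\big)>\gamma$.
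\item (Used only if $\Mm$ is feasible.) After (C1) and (C2), some item adjacent to her has total allocation above $1$.
\end{enumerate}
This is the \emph{local rule}. A bidder's outcome depends only on the table and her ball of radius $r+2$, so the rule can be evaluated in a market of any size.

\subsection{Deployment}
In a target market, let $\nu=\gamma^{1/32}$. Set aside $\lceil\nu n\rceil$ reserve bidders and $\lceil\nu m\rceil$ items. The rest is the \emph{main market}, whose costs are scaled by its own number of bidders.

The \emph{direct deployment} runs the local rule in the main market. The \emph{menu deployment} instead lists, for each main bidder, the null outcome and all outcomes that she could obtain from the local rule against the other reports. It divides their rebates by $1+\eta$, where $\eta=\sqrt{5\gamma}$, and gives her the best one.

In both cases, the unsold probability of each main item is sold by a second-price auction among the reserve bidders. Each item set aside is sold by a second-price auction among all bidders. Finally, we average over relabelings of the target market.

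\begin{remark}[Relation to neural architectures]
A ball is explored by moving alternately along rows and columns of the bid matrix, the two directions in which $\mathtt{CITransNet}$ applies attention. The number of such moves is independent of the market size. We do not claim that a softmax network with fixed weights represents the rule, or that gradient descent finds it.
\end{remark}

\section{Comparison with Baselines}\label{sec:base}
Put $\bar\kappa(y)=\sum_x\mu_X(x)\kappa(x,y)$ and $c=\sum_y\mu_Y(y)/\bar\kappa(y)$. For uniform values, $c=1$.

\begin{proposition}\label{prop:base}
Fix a contextual prior, and let $n\to\infty$ with $m/n\to\lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item Optimal welfare is $m-c\lambda+o(1)$. Running the auction of \citet{myerson} on each item earns $m-2c\lambda+o(1)$.
\item Some feasible DSIC auctions have $\limsup\dft<2c\lambda$. Hence $\Psi(\lambda)$ and $\sup_{\rho>0}\Phi(\lambda,\rho)$ lie in $[c\lambda,2c\lambda)$.
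\item $\Psi(\lambda)/\lambda$ tends to $2c$ as $\lambda\to0$, and to $c$ as $\lambda\to\infty$.
\end{enumerate}
\end{proposition}

As $\lambda$ grows, the truthful optimum with restocking thus moves from separate selling to full surplus extraction. The ratio $m/n$ cannot be dropped from the scaling law. Appendix~\ref{app:base} gives the proof, which adapts standard arguments.

\section{Conclusion}\label{sec:conc}
For the priors studied here, one market of bounded size determines the optimal low-regret revenue of all larger markets with the same ratio, up to an additive $\epsilon$. The same holds for exactly truthful procurement. This suggests testing learned auctions by increasing bidders and items together, with bids rescaled around the top of their support.

Two questions remain. One is whether the feasible DSIC deficit $m-\OPT_0(n,m)$ converges, and whether its limit is $\sup_{\rho>0}\Phi(\lambda,\rho)$. The other is how small the training market can be.

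\appendix

\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:transfer}}\label{app:main}

\subsection{Basic Definitions}
The \emph{value} of an outcome $(z_i,\pi_i)$ at costs $t_i$ is $\pi_i-z_i\cdot t_i$. For a scheme, let $u_i(t)$ be the value of the truthful outcome. Let $u_i^*(t)\ge u_i(t)\ge0$ be the supremum of the values obtainable by any report. We track
\[
P=\Ea\,\pi_i,\qquad R=\Ea(u_i^*-u_i),\qquad L=\frac1n\sum_j\EE\Big(1-\sum_iz_{ij}\Big)^+ .
\]
For a mechanism, the identity $1+(s-1)^+=s+(1-s)^+$ gives
\begin{equation}\label{eq:def}
\dft=P+nL,\qquad \rgt=R .
\end{equation}

We assume $\lambda/2\le m/n\le2\lambda$. In this appendix, constants in $O(\cdot)$ depend only on $C,\lambda,K$. An $o(1)$ term vanishes as $n\to\infty$ and $m/n\to\lambda$ in the markets involved. The priors and $\gamma,A_0,\beta,D$ are held fixed, and the convergence is uniform over $\Mm$.

Given the contexts, costs are independent with densities in $[1/(Kn),K/n]$. Hence $d_i(a)=\#\{j:t_{ij}\le a\}$ has mean at most $2\lambda Ka$ and $L^2$ norm at most $1+2\lambda Ka$. Likewise, the degree of an item in $G$ has $L^2$ norm at most $1+KA$.

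A report $s$ is \emph{plausible} for $t_i$ if $\lev(t_{ij})\le\lev(s_j)+1$ whenever $s_j\le A$. The truth is plausible, and plausibility depends on $s$ only through its edges and their labels. A plausible report claims only edges with $t_{ij}\le A_k$, and it satisfies
\begin{equation}\label{eq:plaus}
S(s_j)\le S(t_{ij})+1/k\quad\text{for all }j .
\end{equation}
Let $\hat u_i^\circ$ and $\bar u_i^\circ$ be the suprema of the values of plausible reports under $(\hat z,\hat\pi)$ and $(\bar z,\bar\pi)$, respectively.

\subsection{Important Lemmas}
The first lemma is the usual local limit of a sparse inhomogeneous random graph; compare \citet{bjr}.

\begin{lemma}[Local limit]\label{lem:local}
Form the labeled graph with a fixed cutoff $a$ and a mesh $h'$ such that $a/h'$ is an integer. The balls of a fixed radius around a fixed number of distinct vertices are disjoint trees with probability $1-o(1)$. Their types converge in total variation to independent trees whose laws depend on the market only through $\lambda,\mu_X,\mu_Y,\kappa$. The fraction of items having any given ball type converges in probability to its limiting probability.
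\end{lemma}
\begin{proof}
Condition on the contexts, whose empirical frequencies converge, and explore the balls breadth first. Each unexamined pair has a given label independently, with probability $(\kappa(x,y)h'+o(1))/n$. So a bidder of context $x$ has, in the limit, a Poisson number of children with context $y$ and that label, of mean $\lambda\mu_Y(y)\kappa(x,y)h'$. For an item of context $y$, the corresponding mean is $\mu_X(x)\kappa(x,y)h'$. These counts are asymptotically independent. The number of discovered vertices is tight, so the probability of meeting one twice vanishes. The last claim follows from the case of two roots and Chebyshev's inequality.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
Cancelling bidders on events of average probability $q$ does not increase $P$ or any $u_i^*$. If $\Ea[z_i\cdot t_i]=O(1)$, it increases $L$ by $O(q^{1/4})$.
\end{lemma}
\begin{proof}
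The null outcome has value and rebate zero, which gives the first claim. Split the lost allocation at cost $a$. By Cauchy--Schwarz, its average is at most $\Ea[z_i\cdot t_i]/a+(1+2\lambda Ka)\sqrt q$. Take $a=q^{-1/4}$. This estimate does not use IR.
\end{proof}

\begin{lemma}[Bounded rebates]\label{lem:bounded}
The threshold $b$ exists. The scheme $(z,\pi)$ is equivariant, has rebates at most $B$, and is feasible if $\Mm$ is. It satisfies
\[P\le\dft(\Mm),\qquad R\le\rgt(\Mm)+\gamma,\qquad L=O(\gamma^{1/4})+o(1).\]
\end{lemma}
\begin{proof}
By \eqref{eq:def}, $\Mm$ has $P\le\dft(\Mm)\le C$ and $L\le C/n$. Averaging over relabelings preserves $P$ and, by convexity, does not increase $R$ or $L$. If no threshold existed, then $P\ge\int_1^B\Pa(\pi_i>b)\,db>\gamma\ln B=C$, a contradiction.

After cancellation every outcome has value at most $b$. A cancelled bidder therefore has regret at most $b$, and no other bidder's regret grows. Thus $R$ grows by at most $b\,\Pa(\pi_i>b)\le\gamma$. Apply Lemma~\ref{lem:cancel} with $q\le\gamma$.
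\end{proof}

In the next lemma, $P,L,u_i,u_i^*$ refer to $(z,\pi)$, and hats refer to $(\hat z,\hat\pi)$.

\begin{lemma}[Fading out large costs]\label{lem:fade}
For large $n$, $(\hat z,\hat\pi)$ is an equivariant scheme with rebates at most $B$. It allocates only along edges and is feasible if $(z,\pi)$ is. Moreover,
\[
\hat P\le P,\qquad \hat L\le L+C/A_0,\qquad \Ea\,\hat u_i=\Ea\,u_i,\qquad \Ea\,\hat u_i^\circ\le\Ea\,u_i^*+\gamma .
\]
\end{lemma}
\begin{proof}
Condition on the contexts. The law of $\tilde t_{ij}$ is $S\,dF_{ij}+(1-S)\,dF_{ij}$, so $\tilde t$ has the same law as $t$. Also $\hat u_i(t)=\EE_{\xi,\omega}u_i(\tilde t)\ge0$. Every dummy cost exceeds $A_0$, so the allocation discarded per bidder has mean at most $P/A_0$. With Jensen's inequality, these facts give all claims but the last.

Fix $i$ and write $\delta=1/k$. Define
\[
t_j^\circ=\begin{cases}\min(t_{ij},\omega_{ij})&\text{if }\xi_{ij}<S(t_{ij})+\delta,\\ \omega_{ij}&\text{otherwise.}\end{cases}
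\]
Use the same $\xi,\omega$ for all reports. Let $s$ be plausible, and let $\tilde s$ be its resampled version. If $ij$ is kept under $s$, then $t_j^\circ\le t_{ij}$ by \eqref{eq:plaus}. In every case $t_j^\circ\le\omega_{ij}$. The value of reporting $s$ is therefore at most
\[
\EE_{\xi,\omega}\big[\pi_i(\tilde s,\tilde t_{-i})-z_i(\tilde s,\tilde t_{-i})\cdot t^\circ\big]\le\EE_{\xi,\omega}\,u_i^*(t^\circ,\tilde t_{-i}).
\]
The right side does not depend on $s$, so it bounds $\hat u_i^\circ(t)$.

The coordinates of $t^\circ$ are independent of one another and of $\tilde t_{-i}$. For large $n$ and all $a\ge0$,
\[
\PP(t_j^\circ\le a)\le\int_0^a(S+\delta)\,dF_{ij}+\frac{\int_0^a(1-S)\,dF_{ij}}{1-KA/n}\le(1+2\delta)F_{ij}(a).
\]
Put $\theta=2K^2\delta$. The density bounds give
\[
F_{ij}((1+\theta)a)\ge\min\Big\{1,F_{ij}(a)+\frac{\theta a}{Kn}\Big\}\ge\min\{1,(1+2\delta)F_{ij}(a)\}.
\]
Hence, independently of $\tilde t_{-i}$, we can couple $t^\circ$ with a row $\tau$ drawn from the prior so that $\tau\le(1+\theta)t^\circ$ in every coordinate. An outcome with nonnegative value at $t^\circ$ has $z_i\cdot t^\circ\le B$. Its value at $\tau$ is thus smaller by at most $\theta B\le\gamma$. So $u_i^*(t^\circ,\tilde t_{-i})\le u_i^*(\tau,\tilde t_{-i})+\gamma$. Take expectations.
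\end{proof}

\begin{lemma}[Local averaging and supply]\label{lem:supply}
There is $r$ with $1\le r\le1+4\lambda KA/\beta$ and the following property. Put $\Delta=\sqrt{2\lambda KA\beta}$. Then $\bar z$ has $\bar L\le\hat L+\Delta$, and if $\hat z$ is feasible, then
$\frac1n\sum_j\EE(\sum_i\bar z_{ij}-1)^+\le\Delta$.
\end{lemma}
\begin{proof}
The energy $e_r=\frac1n\sum_{i,j}\EE\big[\EE[\hat z_{ij}\mid\Ff_r(i)]^2\big]$ is nondecreasing in $r$ and lies in $[0,2\lambda KA]$. So some odd $r$ in the stated range has $e_{r+2}-e_r\le\beta$.

Put $z^\dagger_{ij}=\EE[\hat z_{ij}\mid\Ff_{r+1}(j)]$. The event that $ij$ is an edge belongs to $\Ff_r(i)$, $\Ff_{r+1}(j)$ and $\Ff_{r+2}(i)$. On this event the three $\sigma$-fields are nested in that order, and outside it $\hat z_{ij}=0$. Orthogonality of conditional expectations gives
\[
\frac1n\sum_{i,j}\EE(\bar z_{ij}-z_{ij}^\dagger)^2\le e_{r+2}-e_r\le\beta .
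\]
Cauchy--Schwarz over the edges yields $\frac1n\sum_{i,j}\EE|\bar z_{ij}-z^\dagger_{ij}|\le\Delta$. Since $\sum_iz_{ij}^\dagger=\EE[\sum_i\hat z_{ij}\mid\Ff_{r+1}(j)]$, both claims follow from Jensen's inequality.
\end{proof}

Different reports lead to different balls, and hence to different conditional expectations. The next lemma shows that a bidder gains almost nothing from this.

\begin{lemma}[Local averaging and incentives]\label{lem:incent}
$\Ea(\bar u_i^\circ)^+\le\Ea\,\hat u_i^\circ+o(1)$.
\end{lemma}
\begin{proof}
By symmetry take $i=1$. Let $T_j$ be the type of the radius-$(r-1)$ ball of item $j$ in $G$ with bidder $1$ deleted. It includes $y_j$. Let $J=\{j:t_{1j}\le A_k\}$, and let $\Hh$ be generated by $x_1$, $J$ and $(t_{1j},T_j)_{j\in J}$.

A \emph{pattern} $\sigma$ specifies a set $J_\sigma$ of items adjacent to bidder $1$ and the labels of these edges. Fix all contexts and $t_{-1}$, and draw her report from the prior conditioned on having pattern $\sigma$. Let $Y_\sigma$ be her mean outcome under $(\hat z,\hat\pi)$. It is a bounded function of the contexts and $t_{-1}$, and it allocates only within $J_\sigma$. By equivariance, it is invariant under permutations of the items outside $J_\sigma$.

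If $\sigma$ is plausible, the value of $Y_\sigma$ at $t_1$ is at most $\hat u_1^\circ$. Both plausibility and the costs on $J_\sigma\subseteq J$ are $\Hh$-measurable. Therefore, for plausible $\sigma$,
\begin{equation}\label{eq:cond}
\text{the value of }\EE[Y_\sigma\mid\Hh]\text{ at }t_1\text{ is at most }\EE[\hat u_1^\circ\mid\Hh].
\end{equation}

Now fix a context $x$, a set $J$ of fixed size, tree types $(\tau_j)_{j\in J}$ of positive limiting probability, and a pattern with $J_\sigma\subseteq J$. For $I\subseteq J$ let
\[E_I=\{x_1=x,\ T_j=\tau_j\text{ for all }j\in I\}.\]
By Lemma~\ref{lem:local}, these events have probabilities bounded away from zero. We make three comparisons.

First, with these data, $\EE[Y_\sigma\mid\Hh]=\EE[Y_\sigma W\mid E_J]/\EE[W\mid E_J]$, where $W=\prod_{j\notin J}(1-F_{1j}(A_k))$. Indeed, the likelihood of the costs on $J$ is constant on $E_J$. Given $x_1=x$, the law of large numbers for item contexts shows that $W\in[0,1]$ tends in probability to a positive constant. Thus
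\[\EE[Y_\sigma\mid\Hh]=\EE[Y_\sigma\mid E_J]+o(1).\]

Second, suppose that the balls of the items in $J_\sigma$ are disjoint. By equivariance, the outcome $(\bar z_1,\bar\pi_1)$ for pattern $\sigma$ equals $\EE[Y_\sigma W'\mid E_{J_\sigma}]/\EE[W'\mid E_{J_\sigma}]$. Here $W'$ is $\prod_{j\notin J_\sigma}(1-F_{1j}(A))$ times the indicator of disjointness. It too tends to a positive constant, so this outcome is $\EE[Y_\sigma\mid E_{J_\sigma}]+o(1)$.

Third, let $Q$ be the fraction of ordered tuples of distinct items outside $J_\sigma$ whose types are $(\tau_j)_{j\in J\setminus J_\sigma}$. Averaging over permutations of those items gives
\[
\EE[Y_\sigma\one_{E_J}]=\EE[Y_\sigma\one_{E_{J_\sigma}}Q],\qquad \PP(E_J)=\EE[\one_{E_{J_\sigma}}Q].
\]
By Lemma~\ref{lem:local}, $Q$ tends in probability to a positive constant. Hence $\EE[Y_\sigma\mid E_J]=\EE[Y_\sigma\mid E_{J_\sigma}]+o(1)$.

Together, these show that $(\bar z_1,\bar\pi_1)$ at pattern $\sigma$ is $\EE[Y_\sigma\mid\Hh]+o(1)$. The errors use only the bound on $Y_\sigma$, so they are uniform over $\Mm$.

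Let $\zeta>0$. Outside an event of probability $\zeta+o(1)$, the balls around $J$ are disjoint, and $|J|$ and their types range over a fixed finite set. There are then boundedly many patterns, and all costs on $J$ are at most $A_k$. So \eqref{eq:cond} gives $(\bar u_1^\circ)^+\le\EE[\hat u_1^\circ\mid\Hh]+o(1)$. On the exceptional event, $\bar u_1^\circ\le B$. Take expectations and let $\zeta\to0$.
\end{proof}

\begin{lemma}[The local rule]\label{lem:rule}
For suitable $A_0,\beta,D$, the local rule is a mechanism in every market with $n\ge A_k$, and it is feasible if $\Mm$ is. Under either $\Dd$ or $\Dd'$,
\[
P^{\rm loc}\le\dft(\Mm)+\gamma+o(1),\quad R^{\rm loc}\le\rgt(\Mm)+4\gamma+o(1),\quad L^{\rm loc}=O(\gamma^{1/4})+o(1).
\]
\end{lemma}
\begin{proof}
\emph{Validity.} For large $A_0$ we have $w\le\gamma$, so $z^{\rm loc}_{ij}\le1$. Put $\bar u_i=\EE[\hat u_i\mid\Ff_r(i)]\in[0,B]$, a function of the ball type. Costs with the same label differ by at most $h$. A bidder who is not cancelled therefore has
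\begin{equation}\label{eq:ir}
(1+\gamma)u_i^{\rm loc}\ge\bar u_i+\gamma-X_i\ge\bar u_i\ge0 .
\end{equation}
She has an edge, on which $w\ge(B+1)/A_k$. Thus $\pi_i^{\rm loc}\le A_k\sum_jz_{ij}^{\rm loc}$, and her payment is nonnegative. When (C3) is used, it enforces feasibility.

\emph{Cancellation is rare.} Work in the training market. We choose the parameters so that the cancellation probability $q$ is at most $\gamma/B$.

A bidder has no edge with probability at most $e^{-\lambda A/(2K)}$. For (C2),
\[
\Ea X_i\le2\lambda K\Big(hA+(B+1)\sum_{\ell<k}\frac{A_\ell^2}{A_{\ell+1}}\Big)\le\frac{2\lambda K(2B+3)}{A_0}.
\]
Both probabilities thus vanish as $A_0\to\infty$.

An item triggers (C3) only if $\sum_iw(t_{ij})>\gamma/2$ or $\sum_i\bar z_{ij}>1+\gamma/2$. By Cauchy--Schwarz, an event of probability $q'$ at each item cancels an expected fraction at most $2\lambda(1+KA)\sqrt{q'}$ of the bidders. Given the contexts, the variables $w(t_{ij})$ are independent and at most $(B+1)/A_0^3$. Their sum over $i$ has mean at most $2K(B+1)/A_0^2$. Using $e^s\le1+2s$ on $[0,1]$, we obtain
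\[
\PP\Big(\sum_iw(t_{ij})>\gamma/2\Big)\le\exp\Big(4KA_0-\frac{\gamma A_0^3}{2(B+1)}\Big).
\]
Since $A$ is a fixed power of $A_0$, the contribution of this event also vanishes as $A_0\to\infty$.

Fix $A_0$ so that the contributions so far total at most $\gamma/(3B)$, and so that $C/A_0\le\gamma$ and $\Ea X_i\le\gamma$. By Lemma~\ref{lem:supply}, the second event in (C3) has probability at most $4\Delta/(\lambda\gamma)$. Choose $\beta$ so that it contributes at most $\gamma/(3B)$ and $\Delta\le\gamma$. The radius is now bounded. By Lemma~\ref{lem:local}, for large $D$ and large markets the rest of (C1) contributes at most $\gamma/(3B)$.

\emph{Performance in the training market.} Clearly $P^{\rm loc}\le\hat P+\gamma$. Dividing allocations by $1+\gamma$ adds at most $2\lambda\gamma$ to $L$. Before cancellation, the mean cost of the offers is at most $\hat P+\Ea X_i=O(1)$. Lemmas~\ref{lem:cancel}--\ref{lem:supply} now give the bound on $L^{\rm loc}$.

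An implausible report $s$ claims an edge with $t_{ij}>A_{\lev(s_j)+1}$. Then $w(s_j)t_{ij}>B+1\ge\bar\pi_i+\gamma$, so the report has nonpositive value. Consequently
\[(1+\gamma)u_i^{*,\rm loc}\le(\bar u_i^\circ)^++\gamma.\]
By \eqref{eq:ir}, $(1+\gamma)\Ea u_i^{\rm loc}\ge\Ea\hat u_i-Bq\ge\Ea\hat u_i-\gamma$. Subtracting, and using Lemmas~\ref{lem:incent}, \ref{lem:fade} and~\ref{lem:bounded},
\[
(1+\gamma)R^{\rm loc}\le\Ea(\hat u_i^\circ-\hat u_i)+2\gamma+o(1)\le\rgt(\Mm)+4\gamma+o(1).
\]

\emph{Other markets.} A rebate is a bounded function of the bidder's radius-$(r+2)$ ball. An item's unsold probability is a bounded function of its radius-$(r+3)$ ball. By Lemma~\ref{lem:local}, $P^{\rm loc}$ and $L^{\rm loc}$ change by $o(1)$ between markets, uniformly over tables.

For regret, use the graph with cutoff $A_k$ and a mesh $h'$ that refines $h$. Only plausible reports can have positive value. The radius-$(r+2)$ ball of $i$ in this larger graph determines their patterns and outcomes. It therefore determines $u_i^{\rm loc}$ and $u_i^{*,\rm loc}$, both in $[0,B+1]$, up to an error $h'd_i(A_k)$. Apply Lemma~\ref{lem:local} and then let $h'\to0$. This shows that $R^{\rm loc}$ also changes by $o(1)$.
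\end{proof}

\begin{lemma}[Exact truthfulness]\label{lem:menu}
Suppose a mechanism has finitely many outcomes, $P=O(1)$ and $R\le\eta^2\le1$. Divide all rebates by $1+\eta$ and let each bidder take her best obtainable outcome or the null outcome. The result is a DSIC mechanism with restocking. Its mean rebate is at most $P+\eta$, and its allocation $z'$ satisfies $\Ea\sum_j|z'_{ij}-z_{ij}|=O(\eta^{1/8})$.
\end{lemma}
\begin{proof}
A bidder's menu does not depend on her report and contains the null outcome. This gives DSIC and IR. Lower rebates keep payments nonnegative.

Let $(z_i',\pi_i')$ be the chosen outcome before its rebate is divided, and let $u_i'=\pi_i'-z_i'\cdot t_i$. It is weakly preferred to the truthful outcome after the division, which means
\[
\eta(\pi_i'-\pi_i)\le(1+\eta)(u_i'-u_i).
\]
As $u_i'\le u_i^*$, we get $\pi_i'/(1+\eta)\le\pi_i+(u_i^*-u_i)/\eta$. This proves the rebate bound. The same inequality gives $u_i'\ge u_i-\eta\pi_i$. So both $u_i$ and $u_i'$ are within $\chi_i=u_i^*-u_i+\eta\pi_i$ of $u_i^*$, and $\Ea\chi_i=O(\eta)$.

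Fix everything except $t_{ij}$. For $s\in\mathbb R$, let $U(s)$ be the best value in the undivided menu when this cost is $s$. The function $U$ is convex, with slopes in $[-1,0]$. Let $\theta>0$. Evaluate the outcome with the larger $j$th allocation at $t_{ij}-\theta$, and the other at $t_{ij}+\theta$. This gives
\[
\theta\,|z'_{ij}-z_{ij}|\le U(t_{ij}-\theta)-2U(t_{ij})+U(t_{ij}+\theta)+2\chi_i .
\]
The second difference is nonnegative, and its integral over $\mathbb R$ is at most $\theta^2$. Its expectation is thus at most $K\theta^2/n$. By IR, both mechanisms have mean allocation $O(1/a)$ per bidder on costs above $a$. Hence
\begin{align*}
\Ea\sum_j|z'_{ij}-z_{ij}|&\le O(1/a)+2\lambda K\theta+\Ea\big[d_i(a)\min\{1,2\chi_i/\theta\}\big]\\
&=O\big(1/a+\theta+(1+a)\sqrt{\eta/\theta}\big).
\end{align*}
Take $\theta=\eta^{1/2}$ and $a=\eta^{-1/8}$.
\end{proof}

\begin{lemma}[Selling the remainder]\label{lem:clear}
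Fix $\nu\in(0,1/2)$. Run a mechanism with statistics $P,R,L$ in the main market, and add the second-price sales of Section~\ref{sec:arch}. The result has regret $R$, leaves nothing unsold, and satisfies
\[\dft\le P+2KL/\nu+4K\lambda\nu+o(1).\]
It preserves feasibility and DSIC, and it needs no further restocking.
\end{lemma}
\begin{proof}
Reserve bidders cannot affect the quantities offered to them. Main bidders meet the second-price auctions only on other items. By additivity, no bidder's regret changes.

Given the contexts, $1-v_{ij}$ is stochastically at most $K$ times a uniform variable. Among $l\ge2$ bidders, the second-highest value therefore has mean at least $1-2K/(l+1)$. Reserve bids are independent of the main market given the contexts. So the remainders add at most $nL\cdot2K/(\nu n)$ to the deficit. The items set aside add at most $\lceil\nu m\rceil\cdot2K/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}
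The main market has ratio $m/n+O(1/n)$ and at least $n/2-1$ bidders, so Lemma~\ref{lem:rule} applies to it. Choose $n_0$ so that all $o(1)$ terms are at most $\gamma$, and so that $n_0$ exceeds the bounds on radius and table size.

For (a), Lemmas~\ref{lem:rule} and~\ref{lem:clear} give a feasible mechanism with regret at most $\rgt(\Mm)+5\gamma$ and deficit at most $\dft(\Mm)+O(\gamma^{1/32})$.

For (b), the local rule has $R^{\rm loc}\le5\gamma=\eta^2$. It has finitely many outcomes, since it reads only the labeled graph. Lemma~\ref{lem:menu} makes it DSIC, with
\[P\le\dft(\Mm)+O(\gamma^{1/2}),\qquad L=O(\gamma^{1/16}).\]
Lemma~\ref{lem:clear} again gives deficit at most $\dft(\Mm)+O(\gamma^{1/32})$. If $\Mm$ is feasible, so is the local rule, and Lemma~\ref{lem:menu} bounds the expected restocking by $O(\gamma^{1/16})n$.

Averaging over relabelings preserves feasibility, DSIC and full sale. By convexity it does not increase regret, deficit or restocking. Choosing $\gamma$ small enough in terms of $\epsilon,C,\lambda,K$ completes the proof. \qed

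\subsection{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor:proc}}
Separate second-price auctions are feasible and DSIC, with deficit at most $4K\lambda$. Both optimal deficits therefore lie in $[0,4K\lambda]$, and we may take $C=4K\lambda+1$.

Apply Theorem~\ref{thm:transfer}(b) to nearly optimal mechanisms, in both directions. The values of $m-\OPT^+(n,m)$ at any two admissible sizes differ by at most $\epsilon$. This remains true if one market uses $\Dd$ and the other uses $\Dd'$. The Cauchy criterion gives a common limit $\Psi(\lambda)$.

For $\OPT_\rho$, part (a) gives a transferred mechanism with regret at most $\rho+\epsilon$. Mix it with separate second-price auctions, giving those weight $\epsilon/(\rho+\epsilon)$. Regret becomes at most $\rho$, and the deficit grows by at most $C\epsilon/\rho$. Optimal deficits at admissible sizes thus differ by at most $\epsilon(1+C/\rho)$, which gives $\Phi(\lambda,\rho)$.

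For the corollary, take a DSIC and IR procurement mechanism. Subtract from each supplier's payment the utility she would have if all her costs were $1$. This amount is nonnegative and depends only on the others' reports. It is her lowest utility, so DSIC and IR are preserved. Her payment $\varpi_i$ is now at most $\sum_jg_{ij}$. Setting $p_i=\sum_jg_{ij}-\varpi_i$ gives a DSIC mechanism with restocking. When every task is assigned, its deficit is $\EE\sum_i\varpi_i$ by \eqref{eq:def}. So the procurement cost is at least $\Psi(\lambda)-o(1)$.

Conversely, the menu deployment has $\sum_ig_{ij}\ge1$ for all $j$. These marginals can be realized by a lottery that always selects at least one supplier. The same change of variables gives the matching upper bound. \qed

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}
Let $t_{(1)j}\le t_{(2)j}$ be the two smallest costs for item $j$. Given $y_j=y$, they converge to the first two points of a Poisson process of rate $\bar\kappa(y)$. The contexts of the two bidders become independent marks with law $\mu_X(x)\kappa(x,y)/\bar\kappa(y)$. The lower density bound gives uniformly exponential tails, so $\EE t_{(1)j}\to c$ and $\EE t_{(2)j}\to2c$.

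\paragraph{Part (i) and the limit $\lambda\to0$.}
The first mean gives the welfare formula. By \eqref{eq:def} and IR, it also gives $\dft\ge c\lambda-o(1)$ for every mechanism. The second mean shows that separate second-price auctions have deficit $2c\lambda+o(1)$.

For a lower bound we charge information rent on one item per bidder, as in \citet{cdw}. Fix $a>0$ and a DSIC mechanism. Let $I_{ij}$ indicate that $j$ is the only item with $t_{ij}\le a$. The envelope formula and IR give $u_i\ge\sum_jI_{ij}\int_{t_{ij}}^az_{ij}(s)\,ds$, where only the $ij$ cost varies. Integrating,
\[
\EE\pi_i\ge\sum_j\EE[z_{ij}\psi_{ij}],\qquad \psi_{ij}=t_{ij}+I_{ij}\frac{F_{ij}(t_{ij})}{F_{ij}'(t_{ij})}.
\]
By \eqref{eq:def}, $\dft\ge\frac1n\sum_j\EE\min\{a,\min_i\psi_{ij}\}$ once $n>a$.

On $[0,a]$ we have $F_{ij}(s)/F'_{ij}(s)=(1+o(1))s$ uniformly. The probability that some bidder with $t_{ij}\le a$ has $I_{ij}=0$ is at most $K^2a^2(m-1)/n$. Thus
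\[
\frac nm\,\dft\ge\EE\min\{a,2t_{(1)j}\}-K^2a^3\,\frac{m-1}{n}-o(1).
\]
This argument also holds for $m=1$. Letting $n\to\infty$ and then $a\to\infty$ in that case proves (i). Letting $n\to\infty$, then $\lambda\to0$, then $a\to\infty$ proves $\Psi(\lambda)/\lambda\to2c$.

\paragraph{Part (ii).}
We use a bundling boost in the spirit of \citet{jmm}. Fix $\theta>0$. Assign all items so as to minimize total cost plus $\theta$ times the number of winners. Let $V$ be the minimum, and $V_{-i}$ the minimum without bidder $i$. Vickrey--Clarke--Groves payments give $u_i=V_{-i}-V\ge0$, and the auction is DSIC. Handing $i$'s whole bundle to one rival shows that $\pi_i\le n\sum_jz_{ij}$, so payments are nonnegative.

Call item $j$ \emph{clear} if $t_{(2)j}-t_{(1)j}>\theta$. A clear item goes to its cheapest bidder, whom we call \emph{sure}. To bound $V_{-i}$, move each of $i$'s items to its cheapest other bidder. This removes one winner, and a move can add a winner only if the recipient is not sure. Summing over winners,
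\[
\sum_i\pi_i\le\sum_jt_{(2)j}+\theta\big(\#\{\text{unclear items}\}+\#\{\text{items whose runner-up is not sure}\}-\#\{\text{sure bidders}\}\big).
\]

Put $\alpha_x=\lambda\sum_y\mu_Y(y)\kappa(x,y)/\bar\kappa(y)>0$. Given the bidder contexts, the columns are i.i.d. On a given item, a bidder of context $x$ is the runner-up with probability $(\alpha_x+o(1))/m$. She is cheapest by more than $\theta$ with probability $(\alpha_x+O(\theta)+o(1))/m$. An item is unclear with probability $O(\theta)+o(1)$. Therefore
\[
\limsup\dft\le2c\lambda-\theta\sum_x\mu_X(x)\big(1-e^{-\alpha_x}-\alpha_xe^{-\alpha_x}\big)+O(\theta^2).
\]
The sum is positive, so a small $\theta$ proves (ii).

\paragraph{The limit $\lambda\to\infty$.}
Here the constants in $O(\cdot)$ depend only on $K$. In the main market, run second-price auctions with entry fees. Let $c_{ij}=\min_{l\ne i}t_{lj}$ and $Z_i=\sum_j(c_{ij}-t_{ij})^+$. Let $\bar Z_i$ be the mean of $Z_i$ given $t_{-i}$ and the contexts. Bidder $i$ is served only if $Z_i$ is at least the fee $(\bar Z_i-\lambda^{5/6})^+$, which is deducted from her rebate. This auction is feasible, DSIC and IR.

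Conditional independence gives $\EE(Z_i-\bar Z_i)^2\le\frac Kn\sum_j\EE c_{ij}^3=O(\lambda)$. Hence $\EE u_i=O(\lambda^{5/6})$ and $P\le c\lambda+O(\lambda^{5/6})+o(1)$. By Chebyshev's inequality, a bidder goes unserved with probability $O(\lambda^{-2/3})$. The number of items on which she is cheapest has $L^2$ norm $O(\lambda)$, so $L=O(\lambda^{2/3})$.

Lemma~\ref{lem:clear} with $\nu=\lambda^{-1/6}$ gives $\Psi(\lambda)\le c\lambda+O(\lambda^{5/6})$. Together with $\Psi(\lambda)\ge c\lambda$, this completes (iii). \qed

\end{document}
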